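# Consensus Without Pairing: Equilibria of Adversarial Federated Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial federated knowledge distillation, a discriminator on the server guesses which client produced an output, and the clients try to defeat it. The discriminator never sees the input. At the population level it can therefore only equalize output distributions, and clients that contradict each other everywhere can be in equilibrium. We show that on a finite shared dataset it can nevertheless force agreement input by input, and we quantify this power for every class of tests, every data distribution and arbitrary client architectures. Up to logarithmic factors, models stored in $d$ bits can hide their disagreement no better than by imposing $d$ linear constraints on the convex hull of the tests, and this limit is attained. As a consequence, a single ReLU unit forces consensus with $\tilde O(d/\epsilon)$ public inputs when the outputs have bounded density in $\mathbb R^k$. The critical equilibrium tolerance for $m$ public inputs is $\tilde\Theta(m^{-1}d^{-3/k})$. For an unrestricted discriminator of finite resolution, we show that the adversarial loss behaves like a population divergence plus a paired distillation loss.

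## I. Introduction

Clients that run different architectures cannot average their parameters. Federated knowledge distillation (KD) lets them cooperate by exchanging predictions on a shared unlabeled dataset [2], [3], but distillation degrades when local data are heterogeneous [4]. Han, Shi and Huang [1] therefore proposed FedAL, which adds a min-max game between the clients and a discriminator. Their equilibrium theorem [1, Theorem IV.4] states that this game makes the clients agree on every input. Their generalization bound assumes an approximate form of this agreement [1, Assumption V.1].

That theorem treats each input separately, whereas the algorithm trains one discriminator for all inputs and shows it only outputs. The difference matters. Let $x$ be uniform on $[0,1]$, and let two clients output the class probabilities $(x,1-x)$ and $(1-x,x)$. Their outputs have the same distribution, so they are in equilibrium in the population game. Yet they predict opposite labels almost everywhere.

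**Key question:** *When does a discriminator that sees only outputs force the clients to agree input by input?*

There are two obstacles. First, the example rules out any argument that passes to the population limit. Second, the clients choose their models after seeing the public data, and may have far more parameters than the discriminator.

Our answer rests on the fact that all clients are evaluated on the *same* inputs. Models that agree have the same sampling fluctuations, and models that disagree do not. To fool the discriminator, disagreeing clients must cancel these fluctuations. We determine how much cancellation a given model size can buy.

The contributions are the following.

- *Characterization for arbitrary discriminators:* The discriminator's advantage is bounded below by a Rademacher complexity under $\tilde O(d)$ linear constraints. A matching construction exists for every class of tests (Theorem V.1).
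- *Sharp threshold for one ReLU unit:* One hidden unit forces consensus among arbitrarily large models with spread-out outputs. We find the critical tolerance up to logarithms (Theorem V.2).
- *Unrestricted discriminators:* At finite resolution, we identify the paired loss hidden in the adversarial loss (Theorem V.3).
- *Generalization bound:* Local accuracy transfers to every client, without assuming agreement (Corollary V.4).

These results describe equilibria. We do not claim that gradient methods find them efficiently.

## II. Related Work

The theory of adversarial training mostly concerns distributions. An unrestricted discriminator computes a Jensen–Shannon divergence [5]. Arora et al. [6] showed that small discriminators generalize but can be fooled. Zhang et al. [7] related their discriminating power to their linear span. Measure-preserving symmetries are a known source of spurious solutions in unpaired translation [8]. Our results concern the scale of the sampling error, which generalization bounds discard.

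That shared sampling fluctuations reveal a hidden pairing is known from the broken-sample problem [9]. The closest use is by Jiao, Wu and Xu [10], who build histogram tests for a known joint distribution. Unknown linear models are treated in [11]–[13]. See also [14] on supervised learning with hidden correspondences and [15] on batches of broken samples. We claim no novelty for the possibility of learning from shuffled data. Our question is what a *given* discriminator enforces when both models are chosen after the sample is seen.

| Work | Models | Tests | Subject |
|---|---|---|---|
| [6], [7] | Generators | Given class | Closeness of distributions |
| [9], [10] | Known joint law | Designed | Detecting dependence |
| [11]–[13] | Linear | Designed | Detection and recovery |
| This paper | Arbitrary finite classes | Any given class | Pointwise consensus |

Theorem V.1 is an inverse small-ball theorem, in the spirit of inverse Littlewood–Offord theory [16]. For Gaussian processes, the link between small balls, entropy and low-rank approximation is due to Kuelbs, Li and Linde [17], [18]. We need a finite-sample statement for arbitrary empirical processes, and derive it from two inequalities of Talagrand [19] and the $M^*$ bound [20]. The converse uses the pigeonhole argument of discrepancy theory [21]. The ReLU exponent reflects known approximation rates [22], [23], and its proof passes through a kernel two-sample statistic [24].

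## III. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ clients. Client $n$ chooses a model from a finite set $\mathcal F_n$ of maps $\mathcal X\to\mathcal Z$. Nothing is assumed about architectures: any network stored in $B$ bits has $|\mathcal F_n|\le 2^B$.

The public dataset $S=(x_1,\dots,x_m)$, with $m\ge2$, is drawn i.i.d. from an arbitrary distribution $P$. Fix $\delta\in(0,1)$, let $\mathcal F=\bigcup_n\mathcal F_n$, and put
$$d:=\ln\big(4m|\mathcal F|^2/\delta\big).$$

The letter $C$ denotes universal constants, and $c_k,C_k>0$ depend only on $k$. Their values may change between occurrences. The $\sigma_i$ are independent uniform signs. We assume that the suprema and infima below are measurable, as they are in our applications.

### B. Advantage and Residual Complexity

A *test class* $\mathcal H$ is a set of functions $\mathcal Z\to[-1,1]$. Let $\mathcal K$ be the convex hull of $\mathcal H\cup-\mathcal H$. For models $f,g$, define
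$$\Delta_\phi(x):=\phi(f(x))-\phi(g(x)),\qquad 
\mathrm{Adv}(f,g):=\sup_{\phi\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\Delta_\phi(x_i)\Big|.$$
The advantage depends only on the two unordered collections of outputs.

**Definition III.1 (Residual complexity).** For a finite sequence of inputs $S$, let
$$r_\ell(S):=\inf_{L_1,\dots,L_\ell}\ \mathbb E_\sigma\sup\Big\{\sum_i\sigma_i\Delta_\phi(x_i):\ \phi\in\mathcal K,\ L_1\phi=\dots=L_\ell\phi=0\Big\}.$$
The infimum is over linear functionals on $\operatorname{span}\mathcal H$ that are bounded on $\mathcal H$. The *residual complexity* is
$$R_\ell(f,g):=\inf\{t:\ \Pr_{S\sim P^m}[r_\ell(S)\le mt]\ge0.9\}.$$

Thus $R_\ell(f,g)$ is the typical sampling fluctuation that survives the best $\ell$ linear constraints. It depends on the models only through the joint law of $(f(x),g(x))$.

## IV. Min-Max Game Formulation

Let $\mathcal W$ be a set of discriminators $h:\mathcal Z\to\mathbb R^N$. We study the game of [1], with payoffs averaged over the public data.

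**Game IV.1 (Min-max game).**

- *Players:* the server and the $N$ clients.
- *Strategies:* client $n$ picks $f_n\in\mathcal F_n$, and the server picks $h\in\mathcal W$.
- *Payoffs:* client $n$ minimizes $U_n(f_n,h):=\frac1m\sum_i\ln[\operatorname{softmax}h(f_n(x_i))]_n$, and the server maximizes $\frac1N\sum_nU_n$.

In an *$\eta$-equilibrium*, no player gains more than $\eta$ by deviating alone. The *adversarial loss* of a profile $(f_1,\dots,f_N)$ is
$$V:=\ln N+\sup_{h\in\mathcal W}\frac1N\sum_nU_n(f_n,h).$$

**Assumption IV.2.** The class $\mathcal W$ contains $0$, and the sets $\mathcal F_n$ have a model in common.

For neural networks, the constant model with zero last layer is such a common model. All proofs are in the supplementary material.

**Lemma IV.3 (Equilibria).** Under Assumption IV.2, every $\eta$-equilibrium has $V\le2\eta$. Conversely, every profile with $V\le\eta$ forms an $\eta$-equilibrium with $h=0$.

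We say that $\mathcal W$ *implements* $\mathcal H$ if it contains $t\phi(\cdot)(e_n-e_{n'})$ for all $\phi\in\mathcal H$, $|t|\le1/2$ and $n\ne n'$.

**Lemma IV.4 (Loss controls advantage).** If $\mathcal W$ implements $\mathcal H$, then $\mathrm{Adv}(f_n,f_{n'})^2\le8NV$ for all $n,n'$.

## V. Theoretical Analysis

### A. Arbitrary Discriminators

Given models $f,g$, append $M$ independent uniform signs $\omega_1,\dots,\omega_M$ to the input. Define the *hybrids*
$$f^{(j)}(x,\omega):=\begin{cases}f(x),&\omega_j=1,\\ g(x),&\omega_j=-1.\end{cases}$$
All hybrids have the same output law. Any two of them disagree half as often as $f$ and $g$ do.

**Theorem V.1 (Power of an output-only discriminator).** For every distribution $P$ and test class $\mathcal H$:

(a) Let $\ell=\lceil Cd\ln m\rceil$. With probability at least $1-\delta$, all $f,g\in\mathcal F$ satisfy
$$\mathrm{Adv}(f,g)\ge R_\ell(f,g)/32 .$$

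(b) Let $f,g$ be any models, $\ell\ge1$, $\gamma\in(0,1]$ and $M=\lceil8(17/\gamma)^{2\ell}\rceil$. With probability at least $3/4$, two distinct hybrids satisfy
$$\mathrm{Adv}(f^{(j)},f^{(j')})\le4R_\ell(f^{(j)},f^{(j')})+\gamma\le4R_\ell(f,g)+\gamma .$$

Since $\ln M=O(\ell\ln(2/\gamma))$, the two parts match up to the additive $\gamma$, a constant factor in the advantage, and logarithmic factors in $\ell$.

**Remark.** The relevant size of a discriminator is the effective linear dimension of its tests. Suppose every test is uniformly within $\gamma$ of a fixed $\ell$-dimensional space. Require $(\Delta_\phi(x_i))_i$ to be orthogonal to the vectors arising from that space. Its norm is then at most $2\gamma\sqrt m$, so $R_\ell\le2\gamma$. By part (b), such a discriminator can be fooled however many parameters it has.

### B. One ReLU Unit

Let $\mathcal Z$ be the unit ball of $\mathbb R^k$. This covers $K$-class probability vectors with $k=K-1$. Let
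$$\mathcal H_{\rm relu}:=\{\phi_{w,t}(z)=\tfrac12(\langle w,z\rangle-t)_+:\ \|w\|=1,\ |t|\le1\}.$$
A ReLU network with even one hidden unit implements this class. We measure how concentrated a model's outputs are at scale $s$ by
$$\rho_s(f):=\sup_z\ \mathbb E_{x\sim P}\,e^{-\|f(x)-z\|^2/s^2}.$$

**Theorem V.2 (Consensus from one unit).**

(a) Suppose $\mathcal W$ implements $\mathcal H_{\rm relu}$, and fix $s\in(0,1]$. With probability at least $1-\delta$, every profile satisfies, for all $n,n'$,
$$P\big(\|f_n-f_{n'}\|>s\big)\le C\Big[d\ln m\Big(\frac1m+\rho_s(f_n)\Big)+\frac{k^2NmV}{s^3}\Big].\tag{1}$$

(b) Let $N=2$, and let $\mathcal W$ consist of all networks with one hidden ReLU unit. Let $J\ge1$ be an integer, and suppose $m\ge\max\{C_k,J^k\ln m\}$. There are a distribution $P$ and a class $\mathcal F_1=\mathcal F_2$ with $\ln|\mathcal F|\le C_kJ^k\ln m$ such that:

- every model's output is uniform on the ball;
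- any two distinct models are at distance at least $c_k$ with probability at least $c_k$;
- with probability at least $1/2$, two distinct models form an $\eta$-equilibrium with $\eta=C_k\ln m/(mJ^3)$.

We draw three conclusions.

- **Amount of public data.** If the output density of $f_n$ is at most $b$, then $\rho_s(f_n)\le b(\sqrt\pi s)^k$. Take $s=\min\{1,\pi^{-1/2}(\epsilon/(bd\ln m))^{1/k}\}$. At an $\eta$-equilibrium, (1) is $O(\epsilon)$ once $m\ge d\ln m/\epsilon$ and $\eta\le\epsilon s^3/(k^2Nm)$. Up to $\ln m$, this is the usual sample size for paired data.
- **Critical tolerance.** For two clients, fixed $k$, bounded densities and small constant $\epsilon$, parts (a) and (b) place the threshold at $\eta=\tilde\Theta(m^{-1}d^{-3/k})$. A larger public dataset therefore requires more accurate optimization.
- **Other training objectives.** Inequality (1) holds for all profiles simultaneously. It applies to every iterate of FedAL, whatever other losses the clients use.

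### C. Unrestricted Discriminators

Partition $\mathcal Z$ into finitely many cells, for example by predicted class and rounded confidence. Let $\mathcal W$ consist of all functions that are constant on cells.

For models $f,g$, let $p_c$ and $p'_c$ be their probabilities of landing in cell $c$. Let $w_c$ be the probability that exactly one of them does. Define
$$\Gamma(f,g):=\sum_c\frac{(p_c-p_c')^2}{p_c+p_c'}+\sum_c\frac{w_c}{1+m(p_c+p_c')},$$
with $0/0=0$. The first sum compares output distributions. The second is a weighted *paired* disagreement.

**Theorem V.3 (The hidden distillation loss).**

(a) With probability at least $1-\delta$, every profile satisfies, for all $n,n'$,
$$\Gamma(f_n,f_{n'})\le96NV+256d/m .$$
If $f_n$ gives every cell mass at most $\rho$, then on this event
$$P(f_n\text{ and }f_{n'}\text{ lie in different cells})\le C(1+m\rho)(NV+d/m).\tag{2}$$

(b) For $N=2$ and every fixed pair, $\mathbb EV\le\frac32\Gamma(f_1,f_2)$.

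**Remark.** The dependence on $\rho$ is necessary. Suppose $f$ gives mass $1/q$ to each of $q$ cells, and $g$ cyclically permutes $j\ge2$ of them. The disagreement is $\epsilon=j/q$, while part (b) gives $\mathbb EV\le3\epsilon/(1+2m/q)$. Moreover, among $(m+1)^j+1$ hybrids, two have identical histograms. They form an exact equilibrium with disagreement $j/(2q)$. In particular, a discriminator that sees only hard labels from a few classes cannot enforce consensus among large models.

### D. Generalization Bound

Let client $n$ hold $m_0$ i.i.d. labeled examples from $\mathcal D_n$, whose input marginal is at most $\beta P$. If $P$ is the uniform mixture of these marginals, then $\beta=N$ works under arbitrary heterogeneity. Fix a loss with values in $[0,1]$ that is 1-Lipschitz in the output, and write $\mathcal L_n$ for its expectation under $\mathcal D_n$.

**Corollary V.4 (Generalization bound).** In the setting of Theorem V.2(a), restrict each client to its models with training loss at most $\alpha$. The following holds with probability at least $1-2\delta$. If the restricted sets share a model, such as the ground truth, then every $\eta$-equilibrium satisfies, for every client $j$,
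$$\frac1N\sum_n\mathcal L_n(f_j)\le\alpha+\sqrt{\frac{d+\ln N}{2m_0}}+s+C\beta\Big[d\ln m\Big(\frac1m+\max_n\rho_s(f_n)\Big)+\frac{k^2Nm\eta}{s^3}\Big].$$

Unlike [1, Theorem V.3], this bound does not assume agreement, and it uses the factor $\beta$ in place of an additive domain discrepancy. It also requires no output averaging.

## VI. Conclusion

An output-only discriminator enforces pointwise consensus through the sampling fluctuations of a shared dataset. Residual complexity measures this effect for every test class, up to logarithmic factors. Consensus requires sufficiently spread outputs and a sufficiently accurate equilibrium, and neither requirement can be dropped. Removing the logarithms and determining when such equilibria can be computed efficiently remain open.

## References

[1] P. Han, X. Shi, J. Huang, "FedAL: Black-box federated knowledge distillation enabled by adversarial learning," arXiv:2311.16584.

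[2] D. Li, J. Wang, "FedMD: Heterogenous federated learning via model distillation," NeurIPS Workshop, 2019.

[3] T. Lin, L. Kong, S. Stich, M. Jaggi, "Ensemble distillation for robust model fusion in federated learning," NeurIPS, 2020.

[4] A. Afonin, S. P. Karimireddy, "Towards model agnostic federated learning using knowledge distillation," ICLR, 2022.

[5] I. Goodfellow et al., "Generative adversarial nets," NeurIPS, 2014.

[6] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang, "Generalization and equilibrium in generative adversarial nets," ICML, 2017.

[7] P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He, "On the discrimination-generalization tradeoff in GANs," ICLR, 2018.

[8] N. Moriakov, J. Adler, J. Teuwen, "Kernel of CycleGAN as a principal homogeneous space," ICLR, 2020.

[9] Z. Bai, T. Hsing, "The broken sample problem," *Probab. Theory Related Fields* 131, 2005.

[10] S. Jiao, Y. Wu, J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619.

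[11] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory* 64, 2018.

[12] D. Hsu, K. Shi, X. Sun, "Linear regression without correspondence," NeurIPS, 2017.

[13] S. Gong, Y. Wu, J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186.

[14] A. Chen, C. Gentile, H. Kaplan, T. Koren, "Supervised learning with hidden correspondences," arXiv:2612.02241.

[15] H. Bi, B. Schmitzer, T. D. Stier, "Density estimation from batched broken random samples," arXiv:2602.09833.

[16] T. Tao, V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. of Math.* 169, 2009.

[17] J. Kuelbs, W. V. Li, "Metric entropy and the small ball problem for Gaussian measures," *J. Funct. Anal.* 116, 1993.

[18] W. V. Li, W. Linde, "Approximation, metric entropy and small ball estimates for Gaussian measures," *Ann. Probab.* 27, 1999.

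[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS* 81, 1995.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.* 289, 1985.

[22] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *JMLR* 18, 2017.

[23] J. Siegel, J. Xu, "Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks," *Found. Comput. Math.* 24, 2024.

[24] A. Gretton et al., "A kernel two-sample test," *JMLR* 13, 2012.

## VII. Supplementary Material

### A. Preliminaries

We use three published results.

**Proposition VII.1 (Convex distance [19, Theorem 4.1.1]).** For nonempty $A\subset\{\pm1\}^n$ and Euclidean distance,
$$\mathbb E\exp\big(\operatorname{dist}(\sigma,\operatorname{conv}A)^2/16\big)\le1/\Pr(A).$$

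**Proposition VII.2 (Control by two points [19, Theorem 3.1.1]).** For $\mathcal A\subset\mathcal X^m$, let $u(S)$ be the minimum of $|\{i:x_i\notin\{x_i',x_i''\}\}|$ over $S',S''\in\mathcal A$. Then
$$\Pr[u(S)\ge t]\le2^{-t}P^m(\mathcal A)^{-2}.$$

**Proposition VII.3 ($M^*$ bound [20, Theorem 9.4.2]).** Let $T\subset\mathbb R^n$ be bounded, and let $w(T)=\mathbb E\sup_{a\in T}\langle G,a\rangle$ for a standard Gaussian vector $G$. For every $j\ge1$, some subspace $E$ of codimension at most $j$ satisfies $\operatorname{diam}(T\cap E)\le Cw(T)/\sqrt j$.

We also use the contraction principle: multiplying coordinates by numbers in $[-1,1]$ cannot increase $\mathbb E\sup_{a\in T}\langle\sigma,a\rangle$. It has two consequences. First,
$$w(T)\le\sqrt{2\ln(2n)}\ \mathbb E\sup_{a\in T}\langle\sigma,a\rangle.\tag{3}$$
Second, deleting inputs cannot increase $r_\ell$.

Imposing two sets of constraints together shows that, for concatenated sequences,
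$$r_{\ell+\ell'}(S\cup S')\le r_\ell(S)+r_{\ell'}(S').\tag{4}$$
Finally, $r_\ell(S)=0$ when $|S|\le\ell$, because we may impose $\Delta_\phi(x_i)=0$ for each input.

### B. Proof of Lemmas IV.3 and IV.4

Let $f_0$ be the common model. By concavity of the logarithm, $\frac1N\sum_nU_n(f_0,h)\le-\ln N$ for every $h$. In an $\eta$-equilibrium, $U_n(f_n,h)\le U_n(f_0,h)+\eta$, so the server's payoff is at most $-\ln N+\eta$. The server can gain at most $\eta$ more, hence $V\le2\eta$.

Conversely, when $h=0$ the clients are indifferent and the server can gain at most $V$. This proves Lemma IV.3.

For $h=t\phi(\cdot)(e_n-e_{n'})$ with $|t|\le1/2$, we have
$$\frac1N\sum_je^{h_j}=1+\frac2N(\cosh(t\phi)-1)\le1+\frac{2t^2}N.$$
Therefore $NV\ge t\cdot\frac1m\sum_i\Delta_\phi(x_i)-2t^2$. Take $t=\frac1{4m}\sum_i\Delta_\phi(x_i)$ and then the supremum over $\phi$. ∎

### C. Proof of Theorem V.1(a)

Fix $f,g$ and $\tau>0$. We prove that
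$$\Pr[m\,\mathrm{Adv}(f,g)\le\tau]\ge e^{-d}\quad\Longrightarrow\quad mR_\ell(f,g)\le32\tau.\tag{5}$$
Letting $\tau$ increase to $mR_\ell/32$ then gives $\Pr[\mathrm{Adv}<R_\ell/32]\le e^{-d}$. A union bound over pairs finishes the proof.

*Step 1: introduce random signs.* Draw $D=(x_1,\dots,x_{2m})$ from $P^{2m}$, and let
$$A_D:=\Big\{\sigma\in\{\pm1\}^{2m}:\ \sup_{\phi\in\mathcal H}\Big|\sum_{i:\sigma_i=1}\Delta_\phi(x_i)\Big|\le\tau\Big\}.$$
With probability at least $1/(2m)$, exactly $m$ signs are positive. The selected inputs then have law $P^m$. Since $e^d\ge4m$, the hypothesis of (5) gives
$$\mathbb E_D\Pr_\sigma(A_D)\ge e^{-d}/(2m)\ge2e^{-2d}.$$
Thus, with probability at least $e^{-2d}$ over $D$, we have $\Pr_\sigma(A_D)\ge e^{-2d}$. Fix such a $D$.

*Step 2: find constraints for this rare sample.* Let
$$T=\{(\Delta_\phi(x_i))_{i\le2m}:\phi\in\mathcal K\},$$
a convex symmetric set. For $v\in\operatorname{conv}A_D$ and $a\in T$, we have $|\langle v+\mathbf 1,a\rangle|\le2\tau$. Hence $\langle v-v',a\rangle\le4\tau$ for all $v,v'\in\operatorname{conv}A_D$.

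Proposition VII.1 and Jensen's inequality give $\mathbb E\operatorname{dist}(\sigma,\operatorname{conv}A_D)\le6\sqrt d$. Put $r=\tau/\sqrt d$ and $T_r=\{a\in T:\|a\|\le r\}$. Approximate $\sigma$ and an independent copy $\sigma'$ by their nearest points in $\operatorname{conv}A_D$. This yields
$$\mathbb E\sup_{a\in T_r}\langle\sigma,a\rangle\le\mathbb E\sup_{a\in T_r}\langle\sigma-\sigma',a\rangle\le4\tau+12r\sqrt d=16\tau.\tag{6}$$

By (3), $w(T_r)\le16r\sqrt{2d\ln(4m)}$. Proposition VII.3 provides a subspace $E$ of codimension at most $j=\lceil Cd\ln m\rceil$ such that every point of $T_r\cap E$ has norm at most $r/2$.

It follows that $T\cap E\subset T_r$. Otherwise, rescaling a point of $T\cap E$ would give a point of $T_r\cap E$ of norm $r$.

Membership in $E$ amounts to at most $j$ bounded linear constraints on $\phi$. So (6) gives $r_j(D)\le16\tau$. Deleting the last $m$ inputs, we conclude that
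$$\mathcal A:=\{S:r_j(S)\le16\tau\}\quad\text{satisfies}\quad P^m(\mathcal A)\ge e^{-2d}.$$

*Step 3: pass to typical samples.* Apply Proposition VII.2 with $t=\lceil8d\rceil$. Since $d\ge\ln8$, the failure probability is at most $2^{-8d}e^{4d}<0.1$.

Outside the failure event, $S$ splits into two subsequences of members of $\mathcal A$ and at most $t$ further inputs. By deletion and (4),
$$r_{2j+t}(S)\le16\tau+16\tau+0.$$
This proves (5) for every $\ell\ge2j+t$. ∎

### D. Proof of Theorem V.1(b)

For two distinct hybrids,
$$\phi(f^{(j)}(x,\omega))-\phi(f^{(j')}(x,\omega))=\tfrac12(\omega_j-\omega_{j'})\Delta_\phi(x).$$
Their residual complexity $R$ is therefore the $0.9$-quantile of $r_\ell(S_I)/m$. Here $r_\ell$ refers to $(f,g)$, and $I$ is a uniformly random subset of the indices. Deletion gives $R\le R_\ell(f,g)$.

The complement of $I$ has the same law as $I$. By (4), $r_{2\ell}(S)\le2mR$ with probability at least $0.8$. Fix such inputs $x_1,\dots,x_m$. Choose $2\ell$ functionals that attain the infimum within $m\gamma/4$, and let $\Lambda$ be their span.

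Give $\operatorname{span}\mathcal H$ the norm whose dual is $\|y\|=\sup_{\phi\in\mathcal H}|y(\phi)|$, namely the gauge of $\mathcal K$. Let $\omega_{ij}$ be the $j$th sign of the $i$th input, and define
$$y_j(\phi)=\frac1m\sum_i\omega_{ij}\Delta_\phi(x_i).$$
Then $\|y_j\|\le2$ and $\mathrm{Adv}(f^{(j)},f^{(j')})=\|y_j-y_{j'}\|/2$.

Call $j$ *good* if the restriction of $y_j$ to the common kernel of $\Lambda$ has norm at most $4R+\gamma/2$. The indices are good independently, each with probability at least $1/2$ by Markov's inequality. By Hoeffding's inequality, more than $M/8$ are good with probability at least $0.99$.

For good $j$, the Hahn–Banach theorem extends this restriction to a functional $y_j'$ of the same norm. Then $v_j=y_j-y_j'$ lies in $\Lambda$, and $\|v_j\|\le4$.

The ball of radius $4$ in $\Lambda$ is covered by $(1+16/\gamma)^{2\ell}\le M/8$ balls of radius $\gamma/2$. So two good indices have $\|v_j-v_{j'}\|\le\gamma$. Their advantage is at most
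$$\tfrac12\big(\gamma+2(4R+\gamma/2)\big)=4R+\gamma.$$
The overall probability is at least $0.8\cdot0.99>3/4$. ∎

### E. Proof of Theorem V.2(a)

Let $\kappa(z,z')=e^{-\|z-z'\|^2/s^2}$, with Hilbert-space feature map $\Phi$. The unit ball of its reproducing kernel space is a test class. Write $\mathrm{Adv}_\kappa$ for its advantage, and $A$ for the advantage of $\mathcal H_{\rm relu}$.

Fix $f,g$. Put $p=P(\|f-g\|>s)$ and $\rho=\rho_s(f)$.

*Step 1: disagreement gives large residual complexity.* We claim that, for the kernel class,
$$p\ge320000\,\ell(\rho+1/m)\quad\Longrightarrow\quad R_\ell(f,g)\ge\sqrt{p/(24m)}.\tag{7}$$

Let $I=\{i:\|f(x_i)-g(x_i)\|>s\}$ and $b=|I|$. For $i\in I$, put $F_i=\Phi(f(x_i))$ and $Y_i=F_i-\Phi(g(x_i))$. Then
$$\|F_i\|=1,\qquad \|Y_i\|^2\le2,\qquad \langle Y_i,F_i\rangle\ge1-e^{-1}>0.6.$$

The quantity $G=\sum_{i,i'\in I}\langle F_i,F_{i'}\rangle^2$ has mean at most $mp(1+m\rho)$. By the Chebyshev and Markov inequalities, with probability at least $1/4$ both $b\ge mp/2$ and $G\le2mp(1+m\rho)$. On this event, the hypothesis of (7) gives $\sqrt{\ell G}\le b/200$.

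Any $\ell$ constraints restrict the tests to the kernel of an orthogonal projection $Q$ of rank at most $\ell$. Write $\Pi=\mathrm{Id}-Q$. By Cauchy–Schwarz in the Hilbert–Schmidt norm, $\sum_{i\in I}\|QF_i\|^2\le\sqrt{\ell G}\le b/200$. Hence
$$0.6b\le\sum_{i\in I}\langle\Pi Y_i,F_i\rangle+\sum_{i\in I}\langle Y_i,QF_i\rangle
\le\sqrt b\Big(\sum_{i\in I}\|\Pi Y_i\|^2\Big)^{1/2}+0.1b.$$
Therefore $\sum_{i\in I}\|\Pi Y_i\|^2\ge b/4\ge mp/8$.

The constrained Rademacher supremum on $S_I$ is $X=\|\sum_{i\in I}\sigma_i\Pi Y_i\|$. Expanding gives $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb EX\ge(\mathbb EX^2/3)^{1/2}$. Thus $r_\ell(S)\ge r_\ell(S_I)\ge\sqrt{mp/24}$ with probability at least $1/4$, which proves (7).

Combining (7) with Theorem V.1(a), with probability at least $1-\delta$ all pairs satisfy
$$p\le Cd\ln m\,(\rho+1/m)+Cm\,\mathrm{Adv}_\kappa^2.\tag{8}$$

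*Step 2: one ReLU unit controls the kernel advantage.* Let $\nu$ be the difference of the two empirical output laws, and let $\hat\nu$ be its Fourier transform. Then
$$\mathrm{Adv}_\kappa^2=\mathbb E|\hat\nu(\lambda w)|^2,$$
where $w$ is uniform on the sphere and $s\lambda/\sqrt2$ is an independent chi variable with $k$ degrees of freedom.

For $|y|\le1$, Taylor's formula reads
$$e^{\mathrm i\lambda y}=e^{-\mathrm i\lambda}+\mathrm i\lambda e^{-\mathrm i\lambda}(y+1)_+-\lambda^2\int_{-1}^1e^{\mathrm i\lambda t}(y-t)_+\,dt.$$
Let $\xi_w(t)=\int(\langle w,z\rangle-t)_+\,d\nu(z)$ for $|t|\le1$, and let $\xi_w=0$ elsewhere. Then $|\xi_w|\le2A$. Since $\nu$ has total mass zero,
$$|\hat\nu(\lambda w)|\le2\lambda A+\lambda^2|\hat\xi_w(\lambda)|.$$
Plancherel's identity gives $\int|\hat\xi_w(\lambda)|^2d\lambda\le16\pi A^2$.

Let $\chi_k$ denote the chi density. These densities are bounded by a universal constant, and $u^4\chi_k(u)=k(k+2)\chi_{k+4}(u)$. So $\lambda^4$ times the density of $\lambda$ is at most $Ck^2s^{-3}$. Also $\mathbb E\lambda^2=2k/s^2$. Together these give
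$$\mathrm{Adv}_\kappa^2\le Ck^2s^{-3}A^2.$$
Substituting into (8) and applying Lemma IV.4 proves (1). ∎

### F. Proof of Theorem V.2(b)

Let $x$ be uniform on the unit ball, and let $Q$ be the cube $[-1/(2\sqrt k),1/(2\sqrt k)]^k$. Put $f(x)=x$. Put $g(x)=-x$ on $Q$ and $g(x)=x$ elsewhere.

Let $\mathcal F$ consist of the hybrids of Theorem V.1(b), with $\ell=(k+1)J^k$ and $\gamma=m^{-2}$. The claims about size, output laws and pairwise distance follow directly.

*Step 1: bound the residual complexity.* Divide $Q$ into $J^k$ congruent cells, each of diameter $1/J$. Since $m\ge J^k\ln m$, a Chernoff bound shows that, with probability at least $0.9$, every cell contains at most $8m/J^k$ inputs.

Consider the functions that are affine on each cell and zero outside $Q$. Their evaluation vectors span a subspace of $\mathbb R^m$ of dimension at most $\ell$. Let $\Pi$ project onto its orthogonal complement, and let $a_\phi=(\Delta_\phi(x_i))_i$. Imposing the constraints $a_\phi=\Pi a_\phi$ gives
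$$r_\ell(S)\le\mathbb E\sup_{\phi\in\mathcal H_{\rm relu}}|\langle\sigma,\Pi a_\phi\rangle|.$$

For a unit $\phi$, the function $\Delta_\phi$ is affine on every cell except those cut by two hyperplanes. There are at most $C_kJ^{k-1}$ such cells, and on each of them $\Delta_\phi$ is within $1/J$ of a constant. Hence $\|\Pi a_\phi\|^2\le C_km/J^3$.

An $m^{-2}$-net of the parameters $(w,t)$ has logarithmic size at most $C_k\ln m$. Passing to it changes the supremum by at most $C/m$. The sub-Gaussian maximal inequality and $J\le m$ now give
$$R_\ell(f,g)\le C_k\sqrt{\ln m/(mJ^3)}.$$
By Theorem V.1(b), with probability at least $3/4$, two distinct hybrids have advantage $A\le C_k\sqrt{\ln m/(mJ^3)}$.

*Step 2: bound their adversarial loss.* On the unit ball, the difference of the discriminator's two logits has the form $\psi=a\phi_{w,t}+b$ with $|t|\le1$. Let $\mu_1,\mu_2$ be the two empirical output laws. The server's payoff plus $\ln2$ equals
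$$\tfrac14\int\psi\,d(\mu_1-\mu_2)-\tfrac12\int\ln\cosh(\psi/2)\,d(\mu_1+\mu_2).\tag{9}$$
If $t\ge1/2$, then $\phi_{w,t}$ vanishes on $Q$, so (9) is at most zero.

For $t<1/2$, consider the regions $\{0.6\le\langle w,x\rangle\le0.7\}$ and $\{\langle w,x\rangle\ge0.9\}$. They avoid $Q$, so all models output $x$ there. By VC uniform convergence, for $m\ge C_k$ and with probability at least $0.9$, each region contains at least $c_km$ inputs, simultaneously for all $w$.

Values of $\phi_{w,t}$ in the two regions differ by at least $0.1$. So $|\psi|\ge|a|/20$ throughout one of them, and (9) is at most
$$|a|A/4-c_k\ln\cosh(a/40).$$
We have $\ln\cosh y\ge\frac13\min\{y^2,|y|\}$, and $A$ is sufficiently small when $m\ge C_k$. Maximizing over $a$ gives $V\le C_kA^2$. Both events hold with probability at least $0.65$, and Lemma IV.3 completes the proof. ∎

### G. Proof of Theorem V.3

Let $\hat p_n$ be the histogram of client $n$, and let $\bar p$ be the average histogram. Optimizing the discriminator cell by cell gives $V=\frac1N\sum_n\mathrm{KL}(\hat p_n\|\bar p)$.

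Fix $f,g$, and define
$$u_c(x)=\mathbf 1\{f(x)\in c\}-\mathbf 1\{g(x)\in c\},\qquad v_c(x)=\mathbf 1\{f(x)\in c\}+\mathbf 1\{g(x)\in c\}.$$
Write $\bar u_c,\bar v_c$ for their means, and discard cells with $\bar v_c=0$. Then $|u_c|\le v_c$, $\sum_cv_c=2$ and $\mathbb Eu_c^2=w_c$. Put
$$D_c=\sum_iu_c(x_i),\qquad B_c=\sum_iv_c(x_i),\qquad T=\sum_cD_c^2/B_c.$$

*Step 1: compare with an independent sample.* Let primes denote the same quantities on an independent sample $S'$. Set
$$Z^2=\sum_c\frac{D_c^2}{B_c+B_c'}\le T,\qquad Z'^2=\sum_c\frac{D_c'^2}{B_c+B_c'}.$$

Swap each pair $x_i,x_i'$ according to a sign $\sigma_i$. The denominators do not change. The quantities $Z,Z'$ become $\|y+M\sigma\|$ and $\|y-M\sigma\|$, where $y$ does not depend on $\sigma$ and
$$M_{ci}=\frac{u_c(x_i)-u_c(x_i')}{2\sqrt{B_c+B_c'}}.$$
Cauchy–Schwarz gives
$$\|M^\top y\|^2\le\sum_i\sum_c\frac{v_c(x_i)+v_c(x_i')}{B_c+B_c'}\,y_c^2\le\|y\|^2.$$

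Since $Z'^2-Z^2=-4\langle M^\top y,\sigma\rangle$, we obtain $\mathbb E_\sigma e^{(Z'^2-Z^2)/8}\le e^{\|y\|^2/8}$. Also $\|y\|^2\le(Z^2+Z'^2)/2$, so $\mathbb Ee^{(Z'^2-3Z^2)/16}\le1$. With $A=\mathbb E[Z'^2\mid S]$, Jensen's inequality yields
$$\mathbb E\,e^{(A-3T)/16}\le1.\tag{10}$$

*Step 2: bound $A$ from below.* We claim that
$$A\ge\sum_c\frac{m^2\bar u_c^2}{B_c+m\bar v_c}\qquad\text{and}\qquad A\ge\sum_c\frac{mw_c}{B_c+1+m\bar v_c}.\tag{11}$$
The first inequality follows from the joint convexity of $a^2/b$.

For the second, expand $D_c'^2$. Using $1/b=\int_0^\infty e^{-tb}dt$, each off-diagonal term contributes
$$\int_0^\infty e^{-tB_c}\big(\mathbb E[u_ce^{-tv_c}]\big)^2\big(\mathbb Ee^{-tv_c}\big)^{m-2}dt\ge0.$$
In a diagonal term, $u_c^2=1$ forces $v_c=1$. Jensen's inequality over the other inputs gives the claim.

Apply the tangent bound $1/(B+b)\ge3/(4b)-B/(4b^2)$ to both sums in (11), and add them. This gives
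$$8A\ge3m\Gamma-\sum_i\zeta(x_i),\qquad 
\zeta(x):=\sum_cv_c(x)\Big[\frac{\bar u_c^2}{\bar v_c^2}+\frac{mw_c}{(1+m\bar v_c)^2}\Big].$$
Here $0\le\zeta\le5/2$ and $\mathbb E\zeta\le\Gamma$. Thus $\mathbb Ee^{\zeta/128}\le e^{2\Gamma/128}$, and $\mathbb Ee^{-A/16}\le e^{-m\Gamma/128}$. Together with (10), Cauchy–Schwarz gives
$$\mathbb E\,e^{-3T/32}\le e^{-m\Gamma/256}.$$

*Step 3: conclude part (a).* By Markov's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy $m\Gamma\le24T+256d$. For two distinct clients,
$$T/m\le2\|\sqrt{\hat p_n}-\sqrt{\hat p_{n'}}\|^2\le4\,\mathrm{KL}(\hat p_n\|\bar p)+4\,\mathrm{KL}(\hat p_{n'}\|\bar p)\le4NV.$$
This proves the first assertion.

The probability of landing in different cells is $\frac12\sum_cw_c$. If $p_c'\le3p_c$, then $1+m\bar v_c\le1+4m\rho$. Otherwise, $w_c\le\bar v_c\le4\bar u_c^2/\bar v_c$. Hence $\frac12\sum_cw_c\le2(1+m\rho)\Gamma$, which proves (2).

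*Step 4: part (b).* For $N=2$, bounding KL by $\chi^2$ gives $V\le T/(2m)$. Let $\pi_c=P(v_c>0)\ge\bar v_c/2$, and let $J_c\le B_c$ count the inputs with $v_c>0$. Then
$$\mathbb E[D_c^2\mid J_c]\le J_c^2\bar u_c^2/\pi_c^2+J_cw_c/\pi_c.$$
Therefore
$$\mathbb E\frac{D_c^2}{B_c}\le\frac{m\bar u_c^2}{\pi_c}+\min\{1,m\pi_c\}\frac{w_c}{\pi_c}\le\frac{2m\bar u_c^2}{\bar v_c}+\frac{3mw_c}{1+m\bar v_c}.$$
Summing over cells gives $\mathbb ET\le3m\Gamma$. ∎

### H. Proof of Corollary V.4

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every model available to every client $n$ satisfies
$$\mathcal L_n(f_n)\le\alpha+\sqrt{(d+\ln N)/(2m_0)}.$$
The loss is bounded and Lipschitz, so
$$\mathcal L_n(f_j)\le\mathcal L_n(f_n)+s+\beta P(\|f_n-f_j\|>s).$$
Inequality (1) holds for all profiles, and hence for those in the restricted sets. Lemma IV.3 applied to these sets gives $V\le2\eta$. Substitute and average over $n$. ∎
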